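\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbf R}
\newcommand{\T}{\mathbf T}
\newcommand{\E}{\mathbf E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A converse to the topological obstruction]{A converse to the Ball-Marsden-Slemrod obstruction for wave equations with bilinear damping control on closed manifolds of dimension at least two}
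\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\partial_t^2\psi-\Delta\psi+f(\psi)=u(t)B(x)\partial_t\psi$ on a closed connected manifold of dimension $d\geq2$, where $f$ is either defocusing cubic (with $d\leq3$) or odd and globally Lipschitz. For the cubic equation in dimension 3, Chambrion and Thomann showed that, if $B$ is bounded, the states attainable with $L^1$ controls lie in a countable union of compact subsets of the energy space. We prove the converse. Given any such union, there is a dense set of continuous functions $B$ for which one scalar $L^1$ control joins exactly any two of its non-stationary states, in any time larger than twice the diameter. In particular, for suitable $B$, exact controllability between non-stationary states holds in $H^{1+s}\times H^s$ for all $s>0$ at once.
\end{abstract}

\maketitle
\tableofcontents

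\section{Introduction and main result}

\subsection{Introduction}
Ball, Marsden and Slemrod \cite{BMS} discovered that a linear evolution equation with a bounded bilinear control term and controls in $L^r$, $r>1$, can only reach a subset of a countable union of compact sets. The case of $L^1$ controls is due to Boussa\"id, Caponigro and Chambrion \cite{BCC1,BCC2}. Chambrion and Thomann \cite{CT} then treated nonlinear equations (see also Dirr \cite{Dirr}). Their main example is the cubic wave equation in dimension 3, controlled through a damping term $u(t)B(x)\partial_t\psi$ with $B\in L^\infty$. \medskip

As pointed out in \cite[Section 1.4.1]{BL} and in \cite{CT}, such results leave open the possibility of exact controllability in a smaller space. For wave equations on an interval this does happen locally, by the works of Beauchard and Laurent \cite{BL} and Beauchard \cite{Bea}. Their method is to solve a moment problem for the linearized equation, and it fails in higher dimension because the eigenfrequencies are too dense (see \cite[Section 1.5.2]{BPP}). On tori of dimension $d$, Pozzoli \cite{Poz} and Beauchard, Perrin and Pozzoli \cite{BPP} obtained approximate controllability results with $2d+1$ scalar controls in the potential. For multiplicative controls which depend on both $t$ and $x$, see \cite{Kha,Ouz}. We know of no earlier result of exact controllability in a Sobolev space for a wave equation in dimension $d\geq2$ with finitely many scalar bilinear controls. \medskip

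We show here that, for the main example of \cite{CT} on a compact connected manifold, every countable union of compact sets of nonzero states is attained for a suitable continuous $B$. The system under study is
\begin{equation}\label{EQ}
\left\{
\begin{aligned}
&\partial_t^2\psi-\Delta\psi+f(\psi)=u(t)B(x)\partial_t\psi,\qquad (t,x)\in\R\times\M,\\
&(\psi,\partial_t\psi)(0)=\Psi_0\in\X:=H^1(\M)\times L^2(\M),
\end{aligned}
\right.
\end{equation}
where the profile $B\in L^\infty(\M)$ is fixed and the control $u$ is real valued and integrable.

\begin{assumption}\label{ASS}
$\M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\geq2$, and one of the following holds:
\begin{enumerate}[$(i)$]
\item $d\leq3$ and $f(y)=my+y^3$ with $m\geq0$;
\item $f:\R\to\R$ is odd and globally Lipschitz.
\end{enumerate}
\end{assumption}

\subsection{Notations}
Function spaces are real, and $\T=\R/2\pi\mathbf Z$ carries its normalized measure. We set $\Lambda=\sqrt{1-\Delta}$ and $\|(\psi,v)\|_\X^2=\|\Lambda\psi\|_{L^2}^2+\|v\|_{L^2}^2$. For a compact interval $I$, the flow of \eqref{EQ} from the left end of $I$ to its right end is $\Phi^u_B(I)$. We abbreviate $\Phi_B^u([0,T])$ to $\Phi_B^u(T)$, and write $\Phi^0(T)$ when $u=0$. The attainable set from $\Psi_0$ is
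\[
\mathcal A_B(\Psi_0)=\big\{\Phi_B^u(T)\Psi_0\;|\;T\geq0,\ u\in L^1([0,T])\big\}.
\]
For $\Psi=(\psi,v)\in\X$ we define
\[
\Sigma(\Psi)=\supp v\,\cup\,\supp\big(\Delta\psi-f(\psi)\big),\qquad \rho(\Psi)=\sup_{x\in\M}\dist\big(x,\Sigma(\Psi)\big).
\]
The state $\Psi$ is \emph{stationary} if $\Sigma(\Psi)=\emptyset$, and then $\rho(\Psi)=+\infty$. A stationary state is fixed by every control, so it can be neither left nor reached from another state. All other states satisfy $\rho(\Psi)\leq\diam\M$.

\subsection{Main result}

\begin{thm}\label{THM}
Let $(\M,f)$ satisfy Assumption~\ref{ASS}, and let $\mathcal S$ be contained in a countable union of compact subsets of $\X$. Then the profiles $B\in C^0(\M)$ with the following property are dense in $C^0(\M)$. For all $\Psi_0,\Psi_1\in\mathcal S$ and all $T>\rho(\Psi_0)+\rho(\Psi_1)$, there exists $u\in L^1([0,T])$, smooth away from one instant, such that
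\[
\Phi^u_B(T)\Psi_0=\Psi_1 .
\]
\end{thm}

The profile depends on $\mathcal S$, but not on $\Psi_0$, $\Psi_1$ or $T$, and there is no smallness condition on the states. By the Rellich theorem one may take $\mathcal S=\bigcup_{s>0}H^{1+s}\times H^s$. Thus, for suitable $B$, an arbitrarily small gain of regularity removes the obstruction. For the cubic equation in dimension~3, we deduce in Section~\ref{SEC_APP} that a Banach space embedded in $\X$ allows exact controllability between its nonzero states, for some bounded $B$, if and only if the embedding is compact. \medskip

The proof goes through an auxiliary system, in which the velocity is multiplied at finitely many instants by arbitrary bounded functions of $x$. It has three ingredients.
\begin{enumerate}[(a)]
\item After a small oscillating perturbation of $B$, the scalar control imitates any finite list of such impulses. The $L^1$ cost of each imitation depends neither on the length of the list nor on the accuracy (Proposition~\ref{PRO_SIM}).
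\item Near a reference solution, a bounded number of impulses, uniformly close to the identity, halve any error which is small in $\X$ (Proposition~\ref{PRO_LOC}). The error may be very concentrated. We therefore focus auxiliary waves on it, use them, and absorb them afterwards.
\item The auxiliary system is approximately controllable from every non-stationary state (Proposition~\ref{PRO_GLOB}).
\end{enumerate}
At each stage of an iteration, the errors form a compact set. Hence a finite list of impulses suffices to halve them, and this list is written into $B$ at a new frequency. \medskip

Several ideas are borrowed. The addition of ever faster oscillations goes back to Nash \cite{Nash}. Steering many systems with one input is the theme of ensemble control \cite{LK}, and the use of rationally independent frequencies is classical in quantum control, see \cite{CMSB}. The auxiliary waves are the geometric optics solutions of Lax \cite{Lax}. Moving the position by means of a large velocity is a device of \cite{Poz,BPP}, and $\rho$ is the analogue of the radius used in \cite{BPP}. Impulsive damping has been used experimentally for time reversal \cite{HC}.

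\begin{rem}
The time in Theorem~\ref{THM} cannot be lowered when $\rho(\Psi_0)=0$ or $\rho(\Psi_1)=0$. Indeed, let $\Psi_0=(\psi_0,v_0)$. Then $\psi-\psi_0$ solves a wave equation whose data and source are supported in $\Sigma(\Psi_0)$. By finite speed of propagation, $\Sigma(\Psi_1)$ lies within distance $T$ of $\Sigma(\Psi_0)$. Together with reversibility, this gives $T\geq|\rho(\Psi_0)-\rho(\Psi_1)|$.
\end{rem}

\begin{rem}
Theorem~\ref{THM} is false on the circle. There, $p_\pm=\partial_t\psi\pm\partial_x\psi$ satisfy
\[
(\partial_t\mp\partial_x)p_\pm=-f(\psi)+uB\,(p_++p_-)/2,
\]
and $\psi$ is bounded on bounded time intervals. So $W^{1,\infty}\times L^\infty$ is invariant for all $B\in L^\infty$ and $u\in L^1$, and no state outside this space is reached from a smooth one.
\end{rem}

\begin{rem}
The profiles are obtained by an infinite construction, and we do not claim that they are generic. We do not treat the case $\M=\R^3$, nor the control term $u(t)B(x)\psi$, which are also considered in \cite{CT}.
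\end{rem}

\section{Exact controllability on countable unions of compact sets}

Assumption~\ref{ASS} is in force in the whole section.

\subsection{Impulses and continuity of the flow}
With $K(\psi)=\psi-f(\psi)$, the equation reads
\[
\partial_t^2\psi+\Lambda^2\psi=K(\psi)+uB\,\partial_t\psi .
\]
The operator $A(\psi,v)=(v,-\Lambda^2\psi)$ generates a group of isometries of $\X$. Let $q=6$ in case $(i)$ and $q=2$ in case $(ii)$. Then $H^1\subset L^q$, and $K:L^q\to L^2$ is Lipschitz on bounded sets.

Equation \eqref{EQ} has a unique global mild solution, continuous with values in $\X$, by \cite[Propositions 2.3 and 3.2]{CT}. (The proof of the second result only uses $H^1\subset L^6$ and the energy estimate, so it covers $d=2$.) By the energy estimate and the Gronwall lemma, $\Phi_B^u(I)$ is bounded and Lipschitz on each bounded set, with constants which depend on $I,u,B$ only through upper bounds for $|I|$ and $\|u\|_{L^1}\|B\|_{L^\infty}$.

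\begin{definition}
The \emph{impulse} with multiplier $\mu\in L^\infty(\M)$ is the map $J_\mu(\psi,v)=(\psi,\mu v)$. A \emph{program} on a compact interval $I$ is a finite family $\pi=(t_i,\mu_i)_i$, where the $t_i$ are distinct interior points of $I$ and $\mu_i\in L^\infty(\M)$. Its trajectories solve \eqref{EQ} with $u=0$ between the times $t_i$ and jump by $J_{\mu_i}$ at $t_i$. The resulting flow across $I$ is denoted by $\Phi^\pi$.
\end{definition}

\begin{lem}\label{LEM_STAB}
For every $R>0$ there is $C_R>0$ with the following property. Let $I=[a,b]$ with $|I|\leq R$, let $\Psi\in\X$, and let $\widetilde\psi\in C^0(I,H^1)$ satisfy $\|\widetilde\psi\|_{L^\infty(I,L^q)}\leq R$. Set $\widetilde\Psi=(\widetilde\psi,\partial_t\widetilde\psi)$ and consider one of two situations.
\begin{enumerate}[$(i)$]
\item $\|u\|_{L^1}\|B\|_{L^\infty}\leq R$, the function $\widetilde\psi$ is a mild solution of the equation in \eqref{EQ} with an additional source $r$, and
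\[
e=\|\Psi-\widetilde\Psi(a)\|_\X+\|r\|_{L^1(I,L^2)}.
\]
\item $\pi$ is a program with $\prod_i\max(1,\|\mu_i\|_{L^\infty})\leq R$, the function $\widetilde\psi$ is a mild solution of the uncontrolled equation with source $r$ between the times $t_i$, and
\[
e=\|\Psi-\widetilde\Psi(a)\|_\X+\|r\|_{L^1(I,L^2)}+\sum_i\|\partial_t\widetilde\psi(t_i^+)-\mu_i\partial_t\widetilde\psi(t_i^-)\|_{L^2}.
\]
\end{enumerate}
If $e\leq1/C_R$, the exact trajectory issued from $\Psi$ stays within distance $C_Re$ of $\widetilde\Psi$ in $\X$.
\end{lem}

\begin{proof}
As long as $\|\psi-\widetilde\psi\|_{L^q}\leq1$, we have $\|K(\psi)-K(\widetilde\psi)\|_{L^2}\leq C(R)\|\psi-\widetilde\psi\|_{H^1}$. The Duhamel formula and the Gronwall lemma then bound the distance by $C(R)e$. For small $e$, a continuity argument extends this to all of $I$.
\end{proof}

The next lemma says that a fixed control hardly notices a fast oscillation of the profile. Recall that closed balls of $L^\infty(\M)$ are compact and metrizable for the weak$*$ topology.

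\begin{lem}\label{LEM_WEAK}
Let $u\in L^1(I)$ and let $\mathcal B$ be a closed ball of $L^\infty(\M)$, with the weak$*$ topology. Then $(B,\Psi)\mapsto\Phi_B^u(I)\Psi$ is continuous from $\mathcal B\times\X$ to $\X$, where $\X$ has the norm topology.
\end{lem}

\begin{proof}
By the uniform Lipschitz bound we may fix $\Psi$. Let $B_k\to B$ in $\mathcal B$, and let $v$ be the velocity of the solution with profile $B$ on $I=[a,b]$. By the Gronwall lemma it suffices to show that
\[
\sup_{t\in I}\Big\|\int_a^te^{(t-s)A}\big(0,(B_k-B)u(s)v(s)\big)\,ds\Big\|_\X\longrightarrow0 .
\]
By density in $L^1(I,L^2)$, we may replace $u(s)v(s)$ by $\one_{I'}(s)h$, with $I'$ an interval and $h\in L^2$. After integration in $s$, the expression is at most
\[
2\|A^{-1}(0,(B_k-B)h)\|_\X=2\|\Lambda^{-1}((B_k-B)h)\|_{L^2}.
\]
This tends to $0$, because $(B_k-B)h\to0$ weakly in $L^2$ and $\Lambda^{-1}$ is compact.
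\end{proof}

\subsection{Imitation of impulses by a scalar control}

\begin{proposition}\label{PRO_SIM}
Let $B\in C^0(\M)$, let $\mathcal O$ be a weak$*$ open subset of $L^\infty(\M)$ containing $B$, let $\K\subset\X$ be compact and let $\beta,\eta>0$. Let $\pi_1,\dots,\pi_P$ be programs on intervals $I_1,\dots,I_P$. Then there exist $B'\in C^0(\M)\cap\mathcal O$ with $\|B'-B\|_{L^\infty}\leq4\beta$, and smooth controls $u_p$ supported in the interior of $I_p$, such that
\[
\sup_{\Psi\in\K}\|\Phi^{u_p}_{B'}(I_p)\Psi-\Phi^{\pi_p}\Psi\|_\X<\eta,\qquad 1\leq p\leq P.
\]
Moreover, for each $p$ such that all the multipliers $\mu_i$ of $\pi_p$ satisfy $\|\mu_i-1\|_{L^\infty}\leq1/20$,
\begin{equation}\label{COST}
\|u_p\|_{L^1}\leq\frac C\beta\sum_i\|\mu_i-1\|_{L^\infty}^{1/3},
\end{equation}
where $C$ is a universal constant.
\end{proposition}

We begin with a computation on the matrices
\[
N=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
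\]

\begin{lem}\label{LEM_MAT}
For every real $c\neq0$ one can choose a finite product of matrices $e^{r_iH_i}$, with $r_i\in\R$ and $H_i\in\{N,D\}$, which maps $(1,0)$ to $(c,0)$, in such a way that its length $\ell(c)=\sum|r_i|$ satisfies $\ell(c)\leq C|c-1|^{1/3}$ for $|c-1|\leq1/20$.
\end{lem}

\begin{proof}
For $c=1$ take the empty product. For $0<|c-1|\leq1/20$, set $s=|c^2-1|^{1/3}\leq1/2$ and define $r$ by
\[
e^{2r}=1-(c^2-1)/\sinh^2s.
\]
Then $|e^{2r}-1|\leq s$, so $|r|\leq s$. The vector $(x,y)=e^{rD}e^{sN}(1,0)=(\cosh s,e^r\sinh s)$ satisfies $x^2-y^2=c^2$. Hence it equals $c(\cosh s',\sinh s')$ with $|s'|\leq Cs$, and $e^{-s'N}$ maps it to $(c,0)$. Powers of these products give every $c>0$.

It remains to obtain $c=-1$. Choose $r$ with $y=e^r\sinh1>\cosh1$. Then $e^{rD}e^N(1,0)=(\cosh1,y)$. This point lies on the same branch of hyperbola as $(-\cosh1,y)$, to which it is therefore mapped by some $e^{sN}$. Finally $e^Ne^{-rD}(-\cosh1,y)=(-1,0)$.
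\end{proof}

Next we control finitely many periodic strings with a single input.

\begin{lem}\label{LEM_CELL}
Let $\beta,\eta>0$. For $1\leq l\leq L$ and $1\leq j\leq J$, let $|b_l|\geq\beta$ and $c_{j,l}\neq0$, and let $\omega_1,\dots,\omega_L>0$ be rationally independent. There exist $\sigma\in C^\infty(\T)$ with zero mean and $|\sigma|\leq1$, a time $S>0$, and controls $U_j\in C_c^\infty((0,S))$ with
\begin{equation}\label{CELLCOST}
\|U_j\|_{L^1}\leq4\beta^{-1}\max_l\ell(c_{j,l}),
\end{equation}
such that the solutions $W=W_{j,l}(s,\theta)$ of
\begin{equation}\label{CELL}
\partial_s^2W-\omega_l^2\partial_\theta^2W=U_j(s)\big(b_l+\beta\sigma(\theta)\big)\partial_sW,\qquad W(0,\cdot)=0,\quad\partial_sW(0,\cdot)=1,
\end{equation}
satisfy
\begin{equation}\label{CELLEND}
\|\partial_sW_{j,l}(S)-c_{j,l}\|_{L^2(\T)}^2+\|\omega_l\partial_\theta W_{j,l}(S)\|_{L^2(\T)}^2<\eta^2 .
\end{equation}
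\end{lem}

\begin{proof}
On pairs $(V_1,V_2)\in L^2(\T)^2$, let $Q(\xi)$ be the isometry which replaces $V_1\pm V_2$ by $(V_1\pm V_2)(\cdot\pm\xi)$. This is a strongly continuous, $2\pi$-periodic group, and it fixes $e_0=(1,0)$. Set
\[
G_l(V_1,V_2)=\big((b_l+\beta\sigma)V_1,0\big),\qquad G_l[\xi]=Q(-\xi)G_lQ(\xi).
\]
Then $Y(s)=Q(-\omega_ls)(\partial_sW,\omega_l\partial_\theta W)$ solves
\begin{equation}\label{INTER}
Y'=U_j(s)\,G_l[\omega_ls]\,Y,\qquad Y(0)=e_0,
\end{equation}
and \eqref{CELLEND} means that $\|Y(S)-c_{j,l}e_0\|<\eta$. \medskip

{\it A three-dimensional system:} We first take $\sigma(\theta)=\operatorname{sign}\cos\theta$. Let $e_1=(\sigma,0)$ and $e_2=(0,\sigma(\cdot+\pi/2))$. Since $\sigma(\cdot+\pi)=-\sigma$, we have $Q(\pi/2)e_1=e_2$ and $Q(\pi/2)e_2=-e_1$. On the span of $e_0,e_1,e_2$, and for $i=1,2$, let $P_i$ be the orthogonal projection on the span of $e_0,e_i$. Let $N_i$ exchange $e_0$ and $e_i$ and annihilate the third vector; it commutes with $P_i$. Since $\sigma^2=1$, the operators $G_l[k\pi/2]$ preserve this three-dimensional space. For $k=0,1,2,3$ they act on it respectively as
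\[
b_lP_1+\beta N_1,\qquad b_lP_2-\beta N_2,\qquad b_lP_1-\beta N_1,\qquad b_lP_2+\beta N_2 .
\]
For $a>0$ consider the block
\[
e^{-aG_l[k_4\pi/2]}\,e^{-aG_l[k_3\pi/2]}\,e^{aG_l[k_2\pi/2]}\,e^{aG_l[k_1\pi/2]}.
\]
It equals the identity for $(k_1,\dots,k_4)=(0,0,0,0)$. It equals $e^{\pm4a\beta N_1}$ for $(0,0,2,2)$ and $(2,2,0,0)$, and $e^{\pm2ab_l(P_1-P_2)}$ for $(0,2,1,3)$ and $(1,3,0,2)$. On the plane spanned by $e_0,e_1$, we can thus choose among
\[
\mathrm{Id},\qquad e^{\pm4a\beta N},\qquad e^{\pm2ab_lD}
\]
by changing the phases only.

Fix $j$ and let $\ell_j=\max_l\ell(c_{j,l})$. If $\ell_j=0$, take $U_j=0$. Otherwise use $n$ blocks with $a=\ell_j/(n\beta)$. For each $l$, round the exponents in the product of Lemma~\ref{LEM_MAT} for $c_{j,l}$ towards zero, to multiples of $4a\beta$ for $N$ and of $2a|b_l|$ for $D$. The rounded product requires at most $\ell_j/(2a\beta)=n/2$ blocks, and the other blocks are taken equal to the identity. The rounding error tends to $0$ as $n\to\infty$. For large $n$ we obtain amplitudes $a_1,\dots,a_{4n}$, \emph{independent of $l$}, with $\sum|a_i|=4\ell_j/\beta$, and phases $\xi_{i,l}$, such that
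\begin{equation}\label{PROD}
\big\|e^{a_{4n}G_l[\xi_{4n,l}]}\cdots e^{a_1G_l[\xi_{1,l}]}e_0-c_{j,l}e_0\big\|<\eta\qquad\text{for all }l.
\end{equation}

{\it Choice of the times:} The left side of \eqref{PROD} is continuous in the phases. By the Kronecker theorem, $\{(\omega_1s,\dots,\omega_Ls)\,|\,s>s_0\}$ is dense in $\T^L$ for every $s_0$. So there are times $0<s_1<\dots<s_{4n}$ such that \eqref{PROD} holds with $\omega_ls_i$ in place of $\xi_{i,l}$. We do this for every $j$, and take $S$ larger than all these times. \medskip

{\it Smoothing:} Mollification of $\sigma$ preserves its mean and the bound $|\sigma|\leq1$. The corresponding operators $G_l$ are uniformly bounded and converge strongly. Hence the finitely many strict inequalities \eqref{PROD} hold for some smooth $\sigma$. Finally let
\[
U_j(s)=\sum_ia_i\,\varepsilon^{-1}\chi\big((s-s_i)/\varepsilon\big),
\]
where $\chi\geq0$ is a test function of integral one. Then \eqref{CELLCOST} holds. Since $\xi\mapsto G_l[\xi]$ is strongly continuous and bounded, the Dyson series shows that the propagator of \eqref{INTER} across the $i$th bump converges strongly to $e^{a_iG_l[\omega_ls_i]}$ as $\varepsilon\to0$. A small $\varepsilon$ gives \eqref{CELLEND}.
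\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO_SIM}]
{\it Reductions:} Let $\mu_1,\dots,\mu_J$ be the list of all the multipliers of all the programs. The flows $\Phi^{\pi_p}$ depend continuously on $\mu_j\in L^\infty$, uniformly on $\K$. So we may assume that each $\mu_j$ takes finitely many values, all nonzero. When $\|\mu_j-1\|_{L^\infty}\leq1/20$, this can be done without increasing that norm.

Choose a simple function $B^\flat\in\mathcal O$ with $\|B^\flat-B\|_{L^\infty}\leq\beta$. Let $(r_k)$ be a sequence of functions with values $\pm1$ which tends weakly$*$ to $0$. For large $k$, the simple function $\overline B=B^\flat+2\beta r_k\one_{\{|B^\flat|<\beta\}}$ satisfies
\[
\overline B\in\mathcal O,\qquad|\overline B|\geq\beta,\qquad\|\overline B-B\|_{L^\infty}\leq3\beta .
\]
Partition $\M$ into measurable sets $E_1,\dots,E_L$ on which $\overline B=b_l$ and $\mu_j=c_{j,l}$ are constant. We take them so small that $E_l$ lies in an open set $O_l$ carrying a smooth function $\phi_l$ with $|\nabla\phi_l|=1$ (see Appendix~\ref{APP}). Fix rationally independent $\omega_l>0$, and apply Lemma~\ref{LEM_CELL} with an accuracy $\eta'$ to be chosen. For $\lambda>0$ define
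\[
B^\lambda=\sum_l\one_{E_l}\big(b_l+\beta\sigma(\lambda\omega_l\phi_l)\big),\qquad U_j^\lambda(t)=\lambda U_j(\lambda t).
\]
If $g\in C^0(\T)$, then $g(\lambda\omega_l\phi_l)$ tends weakly$*$ in $L^\infty(O_l)$ to the mean of $g$ as $\lambda\to\infty$, as one sees by using $\phi_l$ as a local coordinate. Hence $B^\lambda\in\mathcal O$ for large $\lambda$. Also $\|B^\lambda-B\|_{L^\infty}\leq4\beta$ and $\|U_j^\lambda\|_{L^1}=\|U_j\|_{L^1}$. \medskip

{\it One impulse:} We claim that, for every $\Psi=(\psi,v)\in\X$,
\begin{equation}\label{ONE}
\limsup_{\lambda\to\infty}\big\|\Phi^{U_j^\lambda}_{B^\lambda}(S/\lambda)\Psi-J_{\mu_j}\Psi\big\|_\X\leq\eta'\|v\|_{L^2}.
\end{equation}
Let $\varepsilon>0$ and choose $v_l\in C_c^\infty(O_l)$ with $\|v_l-\one_{E_l}v\|_{L^2}\leq\varepsilon$. For $0\leq t\leq S/\lambda$ set
\[
\widetilde\psi(t)=\cos(t\Lambda)\psi+\lambda^{-1}\sum_lv_l\,W_{j,l}(\lambda t,\lambda\omega_l\phi_l).
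\]
Its initial state is within $L\varepsilon$ of $\Psi$, and its $L^q$ norm is at most $C\|\psi\|_{H^1}+1$ for large $\lambda$. By \eqref{CELL} and $|\nabla\phi_l|=1$, it solves the equation with control $U_j^\lambda$, profile $B^\lambda$ and source
\[
r=U_j^\lambda\sum_l\big(b_l+\beta\sigma(\lambda\omega_l\phi_l)-B^\lambda\big)v_l\,\partial_sW_{j,l}+U_j^\lambda B^\lambda\Lambda\sin(t\Lambda)\psi+r',
\]
where $r'$ is bounded in $L^\infty_tL^2$ uniformly in $\lambda$. The last two terms tend to $0$ in $L^1([0,S/\lambda],L^2)$. The $l$th term of the sum vanishes on $E_l$, so the sum has norm at most $C\varepsilon$ in this space, with $C$ independent of $\varepsilon$ and $\lambda$. By Lemma~\ref{LEM_STAB}, the exact final state is within $C\varepsilon+o(1)$ of $\widetilde\Psi(S/\lambda)$.

Up to another error $C\varepsilon+o(1)$, the distance from $\widetilde\Psi(S/\lambda)$ to $J_{\mu_j}\Psi$ is
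\[
\Big(\sum_l\int_{E_l}v^2\,\big[(\partial_sW_{j,l}-c_{j,l})^2+(\omega_l\partial_\theta W_{j,l})^2\big](S,\lambda\omega_l\phi_l)\,dx\Big)^{1/2}.
\]
By \eqref{CELLEND}, the limit of this quantity is at most $\eta'\|v\|_{L^2}$. Letting $\varepsilon\to0$ proves \eqref{ONE}. \medskip

{\it Conclusion:} Define $u_p$ by replacing each impulse $(t_i,\mu_j)$ of $\pi_p$ with the control $U_j^\lambda(\cdot-t_i)$. For large $\lambda$, these have disjoint supports inside $I_p$. The bound \eqref{COST} follows from \eqref{CELLCOST} and Lemma~\ref{LEM_MAT}. The flow $\Phi^{u_p}_{B^\lambda}(I_p)$ is a composition of uncontrolled flows and of the maps in \eqref{ONE}. By \eqref{CELLCOST}, all of them are bounded and Lipschitz on bounded sets, uniformly in $\lambda$ \emph{and in} $\eta'$. A telescoping sum gives
\[
\limsup_{\lambda\to\infty}\|\Phi^{u_p}_{B^\lambda}(I_p)\Psi-\Phi^{\pi_p}\Psi\|_\X\leq C\eta',\qquad\Psi\in\K,
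\]
with $C$ independent of $\eta'$ and $\Psi$. By the uniform Lipschitz bound and compactness, the same holds for the supremum over $\K$. We fix $\eta'$ small, and then $\lambda$ large.

Finally, $B^\lambda-B$ is the weak$*$ limit of a sequence of continuous functions bounded by $4\beta$. By Lemma~\ref{LEM_WEAK}, we may replace $B^\lambda$ by a continuous $B'$ with the required properties.
\end{proof}

\subsection{A local correction result}
Let $\psi_*(t)$ solve $\psi_*''+f(\psi_*)=0$ with $\psi_*(0)=0$ and $\psi_*'(0)=1$. Then $\Psi_*=(\psi_*,\psi_*')$ is an uncontrolled trajectory, constant in space. Fix $t_*>0$ such that $\psi_*'\geq1/2$ on $[-t_*,0]$.

\begin{proposition}\label{PRO_LOC}
There exist $\gamma,\delta_*>0$ with the following property. Let $0<\delta\leq\delta_*$, $\tau=\delta^\gamma$ and $I=[a,a+\tau]\subset[-t_*,0]$. If $\|\Psi-\Psi_*(a)\|_\X\leq\delta$, there is a program $\pi$ on $I$ with at most $2^{d+3}$ impulses such that
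\[
\max_i\|\mu_i-1\|_{L^\infty}\leq\tau,\qquad\|\Phi^\pi\Psi-\Psi_*(a+\tau)\|_\X<\delta/2 .
\]
\end{proposition}

Such an impulse can add a function $h$ to the velocity $v$ only where $|h|\leq\tau|v|$. To make $v$ large enough, we create an auxiliary wave shortly before and remove it shortly after. These two operations need auxiliary waves in their turn. The next lemma shows that after $d$ generations the waves are spread out enough for $\psi_*'$ to be sufficient. Beams are defined in Appendix~\ref{APP}.

\begin{lem}\label{LEM_SPREAD}
There exist $C,\tau_0>0$, depending only on $\M$, with the following property. Let $0<\tau\leq\tau_0$, $T\in\R$ and $h\in C^\infty(\M)$. For a word $\alpha\in\{-1,1\}^k$ of length $0\leq k\leq d$, set
\[
t_\alpha=T+\sum_{i=1}^k\alpha_is_i,\qquad s_i=2^{-i-4}\tau .
\]
There are functions $\nu_\alpha\geq0$, with $\nu_\emptyset=h^2$, and for each word of length less than $d$ a finite family of beams $(\phi_j,a_j)_{j\in\mathcal J_\alpha}$ on $[T-\tau,T+\tau]$, such that:
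\begin{enumerate}[$(i)$]
\item $\sum_{j\in\mathcal J_\alpha}a_j(t_{\alpha'})^2=\nu_{\alpha'}$ for $\alpha'\in\{\alpha,(\alpha,-1),(\alpha,1)\}$;
\item $\sum_{j\in\mathcal J_\alpha}\|a_j(t)\|_{L^2}^2=\|h\|_{L^2}^2$ for all $t$;
\item $\|\nu_\alpha\|_{L^\infty}\leq C\tau^{-d}\|h\|_{L^2}^2$ for all words of length $d$.
\end{enumerate}
\end{lem}

\begin{proof}
Using a fixed finite partition of unity $\sum\chi^2=1$ and taking unions of families, we may assume that $h\neq0$ is supported in a small neighborhood $O'$ of a point $x_0$. We work in normal coordinates at $x_0$, with basis $\mathbf e_1,\dots,\mathbf e_d$, and set $\mathbf e_{d+1}=\mathbf e_1$. Since $d\geq2$, the vector $n_k(\vartheta)=\sin\vartheta\,\mathbf e_k+\cos\vartheta\,\mathbf e_{k+1}$ has length one. Let $r_0$ be half of the injectivity radius, and
\[
\phi_{k,\vartheta}(x)=\dist\big(x,\exp_{x_0}(-r_0n_k(\vartheta))\big),\qquad|x|<r_0/2 .
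\]
This function is smooth in $(x,\vartheta)$, has unit gradient, and $\nabla\phi_{k,\vartheta}(x_0)=n_k(\vartheta)$. The flow $F^t_{k,\vartheta}$ of $\nabla\phi_{k,\vartheta}$ satisfies
\[
D_xF^t_{k,\vartheta}=\mathrm{Id}+O(t),\qquad\partial_\vartheta F^t_{k,\vartheta}=t\,\partial_\vartheta\nabla\phi_{k,\vartheta}+O(t^2).
\]
For a word $\alpha$ of length $d$ and $\vartheta\in[-\kappa,\kappa]^d$, set
\[
H_{\alpha,\vartheta}=F^{\alpha_ds_d}_{d,\vartheta_d}\circ\dots\circ F^{\alpha_1s_1}_{1,\vartheta_1}.
\]
By the chain rule,
\[
\partial_{\vartheta_k}H_{\alpha,\vartheta}(x)=\alpha_ks_k\big(\mathbf e_k+O(|x|+\kappa+\tau)\big).
\]
Fix $O'$, $\kappa$ and $\tau_0$ small. For $x\in O'$, and in the variables $\alpha_ks_k\vartheta_k$, the map $\vartheta\mapsto H_{\alpha,\vartheta}(x)$ is defined on a box and its differential is within $1/2$ of the identity. So it is injective, and for every Borel set $E$,
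\[
\big|\{\vartheta\in[-\kappa,\kappa]^d\;|\;H_{\alpha,\vartheta}(x)\in E\}\big|\leq C\tau^{-d}|E| .
\]
By the Fubini theorem, the average over $\vartheta$ of the measures $(H_{\alpha,\vartheta})_*(h^2dx)$ has density at most $C\tau^{-d}\|h\|_{L^2}^2$. The density of $(H_{\alpha,\vartheta})_*(h^2dx)$ is jointly continuous in $(\vartheta,x)$, so its Riemann sums in $\vartheta$ converge uniformly. Hence the same bound, with $2C$, holds for the average over $\Theta^d$, where $\Theta\subset[-\kappa,\kappa]$ is a fine enough regular grid, the same for all $\alpha$.

We now define the beams by induction on the length $k<d$ of $\alpha$. Let $\mathcal J_\alpha$ be a copy of $\Theta^{k+1}$. The beam with index $(\vartheta_1,\dots,\vartheta_{k+1})$ has phase $\phi_{k+1,\vartheta_{k+1}}$. If $k=0$, its amplitude at time $t_\alpha$ is $|\Theta|^{-1/2}h$. If $k\geq1$, it is $|\Theta|^{-1/2}$ times the amplitude at time $t_\alpha$ of the beam $(\vartheta_1,\dots,\vartheta_k)$ of the word $(\alpha_1,\dots,\alpha_{k-1})$. For small $\tau_0$, all supports stay in a compact subset of $\{|x|<r_0/2\}$. With this choice, $(i)$ defines the $\nu_\alpha$ consistently. By \eqref{PUSH}, $(ii)$ holds, and for $\alpha$ of length $d$ the measure $\nu_\alpha dx$ is the average of $(H_{\alpha,\vartheta})_*(h^2dx)$ over $\Theta^d$. This gives $(iii)$.
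\end{proof}

\begin{proof}[Proof of Proposition~\ref{PRO_LOC}]
Define $M_0=1$ and $M_{k+1}=\tau^{-5}M_k^3$. Then $M_d\,\tau^{-1-d/2}=\tau^{-p}$ for some $p$ which depends only on $d$. We take $\gamma=1/(3p+3)$, so that $\delta=\tau^{3p+3}$. In this proof, the constants $C$ depend only on $\M$ and $f$. \medskip

{\it Two additive jumps:} Let $T_1=a+\tau/4$. Let $z$ solve $\partial_t^2z+\Lambda^2z=0$ on $[a,T_1]$, with initial state a spectral truncation of $\Psi-\Psi_*(a)$ which differs from it by at most $\tau\delta$. For $\tau'\in[\tau/4,\tau/2]$, let $\Pi$ be the spectral projector of $\Lambda$ on
\[
\{\omega\geq1/\tau\;|\;|\sin(\tau'\omega)|<\tau^{1/2}\}.
\]
A given $\omega$ belongs to this set for a proportion at most $C\tau^{1/2}$ of the values of $\tau'$. By averaging, we can choose $\tau'$ so that $\|\Pi z(T_1)\|_{H^1}\leq C\tau^{1/4}\delta$. Let $T_2=T_1+\tau'$, and extend $z$ to $t\geq T_1$ by
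\[
z(t)=\one_{\{t\leq T_2\}}\frac{\sin((T_2-t)\Lambda)}{\sin(\tau'\Lambda)}(1-\Pi)z(T_1)+\cos((t-T_1)\Lambda)\,\Pi z(T_1).
\]
Then $z$ is continuous and solves the linear equation away from $T_1,T_2$. At these times, $\partial_tz$ has smooth jumps $h_1,h_2$. Considering separately the frequencies $1\leq\omega<1/\tau$ and $\omega\geq1/\tau$, we get on $I$
\begin{equation}\label{ZB}
\|z\|_{H^1}\leq C\tau^{-1/2}\delta,\qquad\|\partial_tz\|_{L^2}+\|h_i\|_{L^2}\leq C\tau^{-1}\delta,
\end{equation}
and at the final time
\begin{equation}\label{ZEND}
\|(z,\partial_tz)(a+\tau)\|_\X\leq C\tau^{1/4}\delta .
\end{equation}

{\it The auxiliary waves:} Apply Lemma~\ref{LEM_SPREAD} to $(T_1,h_1)$ and to $(T_2,h_2)$. From now on, $\alpha$ ranges over the disjoint union of the two sets of words. The times $t_\alpha$ are distinct and interior to $I$. Attach to all the beams independent complex random variables $g_j$, whose real and imaginary parts are independent standard Gaussians. For $\alpha$ of length $k<d$ and for large $\lambda$, set
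\[
Z_\alpha=M_{k+1}\sum_{j\in\mathcal J_\alpha}g_ja_je^{i\lambda\phi_j},\qquad
w_\alpha=\frac1\lambda\Big(\one_{I'_\alpha}(t)\cos(\lambda t)\re Z_\alpha+\one_{I''_\alpha}(t)\sin(\lambda t)\im Z_\alpha\Big).
\]
Here $I'_\alpha$ and $I_\alpha''$ are intervals whose ends are within $\pi/\lambda$ of $t_{(\alpha,-1)}$ and $t_{(\alpha,1)}$. The ends of $I'_\alpha$ are zeros of $\cos(\lambda t)$, and those of $I''_\alpha$ are zeros of $\sin(\lambda t)$. Thus $w_\alpha$ is continuous, and $\partial_tw_\alpha$ jumps at four instants.

Fix $R_0$, independent of $\lambda$, such that the event $\Omega_0=\{\max_j|g_j|\leq R_0\}$ has probability at least $3/4$. The symbols $O(\cdot)$ below are uniform on $\Omega_0$, and may depend on everything except $\lambda$. We have $w_\alpha=O(1/\lambda)$ uniformly. On $I'_\alpha\cap I''_\alpha$ we have $w_\alpha=\lambda^{-1}\re(Z_\alpha e^{-i\lambda t})$, so $(\partial_t^2+\Lambda^2)w_\alpha=O(1/\lambda)$ by \eqref{WKB}. On the rest of $I'_\alpha\cup I''_\alpha$, which has length $O(1/\lambda)$, this quantity is $O(1)$ by \eqref{STAND}. Therefore
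\[
\widetilde\psi=\psi_*+z+\sum_\alpha w_\alpha
\]
has $L^q$ norm at most $C$ for large $\lambda$, and between its jump times it solves the uncontrolled equation with a source $r$ such that
\begin{equation}\label{RES}
\|r\|_{L^1(I,L^2)}\leq\|K(\widetilde\psi)-K(\psi_*)\|_{L^1(I,L^2)}+O(1/\lambda)\leq C\tau^{1/2}\delta+O(1/\lambda).
\end{equation}

{\it The multipliers:} For large $\lambda$, the jump times are distinct, deterministic, interior to $I$, and at most $2^{d+3}$ in number. Let $t$ be one of them. It lies within $\pi/\lambda$ of a unique $t_\alpha$; let $k$ be the length of $\alpha$. Write
\[
\partial_t\widetilde\psi(t^-)=v+O(1/\lambda),\qquad\partial_t\widetilde\psi(t^+)-\partial_t\widetilde\psi(t^-)=h+O(1/\lambda),
\]
where $v$ and $h$ are obtained by dropping the terms which contain $\partial_ta_j$, and by replacing each $a_j(t)$ with $a_j(t_\alpha)$. At time $t$ we use the multiplier
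\[
\mu=1+\frac hv\,\one_{\{|h|<\tau|v|\}} .
\]
Then $|\mu-1|\leq\tau$, and
\[
\partial_t\widetilde\psi(t^+)-\mu\,\partial_t\widetilde\psi(t^-)=\zeta+O(1/\lambda),\qquad\zeta=h\,\one_{\{|h|\geq\tau|v|\}} .
\]
We claim that
\begin{equation}\label{DEFECT}
\E\|\zeta\|_{L^2}^2\leq C\tau^2\delta^2 .
\end{equation}
If $k=0$, then $h$ is deterministic and $h^2=\nu_\alpha$. If $k\geq1$, then up to sign $h$ is the real or the imaginary part of $Z_{(\alpha_1,\dots,\alpha_{k-1})}(t_\alpha)$. So $h(x)$ is a centered Gaussian with variance $M_k^2\nu_\alpha(x)$.

Assume first that $k<d$. Then $t$ is interior to $I_\alpha'\cap I_\alpha''$. The contribution of $w_\alpha$ to $v(x)$ is a Gaussian with variance $M_{k+1}^2\nu_\alpha(x)$, independent of $h(x)$ and of the other terms of $v(x)$. Where $\nu_\alpha(x)=0$, we have $\zeta(x)=0$. Elsewhere, conditioning on the variables $g_j$ with $j\notin\mathcal J_\alpha$ and bounding the Gaussian density, we get
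\[
\E\,\zeta(x)^2\leq\frac{\E|h(x)|^3}{\tau M_{k+1}\nu_\alpha(x)^{1/2}}\leq\frac{CM_k^3}{\tau M_{k+1}}\nu_\alpha(x)=C\tau^4\nu_\alpha(x).
\]
Since $\int\nu_\alpha\leq C\tau^{-2}\delta^2$ by \eqref{ZB}, this gives \eqref{DEFECT}.

Assume now that $k=d$, and let $\Gamma=\tau^{-p}\delta$. By \eqref{ZB} and Lemma~\ref{LEM_SPREAD} $(ii)$, $(iii)$,
\[
\sup_x\E\,h(x)^4\leq C\Gamma^4,\qquad\E\|v-\psi_*'(t)\|_{L^2}^2\leq C\Gamma^2 .
\]
If $|h|\geq\tau|v|$, then $|v-\psi_*'(t)|\geq1/4$ or $|h|\geq\tau/4$. By the Chebyshev inequality, this happens on a set of measure at most $C\Gamma^2\tau^{-2}$ in the product of the probability space and $\M$. The Cauchy-Schwarz inequality yields $\E\|\zeta\|_{L^2}^2\leq C\Gamma^3/\tau=C\tau^2\delta^2$, and \eqref{DEFECT} is proved. \medskip

{\it Conclusion:} By \eqref{DEFECT} and the Markov inequality, for each large $\lambda$ there is a sample in $\Omega_0$ for which the sum of the norms $\|\zeta\|_{L^2}$ over all jump times is at most $C\tau\delta$. Consider the corresponding program. By \eqref{RES}, Lemma~\ref{LEM_STAB} $(ii)$ applies with $R\leq C$ and $e\leq C\tau^{1/2}\delta+O(1/\lambda)$. All the $w_\alpha$ vanish near the ends of $I$, so \eqref{ZEND} gives
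\[
\|\Phi^\pi\Psi-\Psi_*(a+\tau)\|_\X\leq C\tau^{1/4}\delta+O(1/\lambda).
\]
This is less than $\delta/2$ if $\delta_*$ is small and $\lambda$ is large.
\end{proof}

\subsection{Approximate controllability by impulses}

\begin{proposition}\label{PRO_GLOB}
If $T>\rho(\Psi_0)$, the states $\Phi^\pi\Psi_0$, where $\pi$ ranges over the programs on $[0,T]$, are dense in $\X$.
\end{proposition}

\begin{proof}
Let $\Psi(t)=(\psi,\partial_t\psi)(t)=\Phi^0(t)\Psi_0$. For $t>0$, let $\mathcal R_t$ be the closure of the set of states reached from $\Psi_0$ by programs on $[0,t]$. Then $\Phi^0(s)\mathcal R_t\subset\mathcal R_{t+s}$ for $s\geq0$. Adding an impulse just before time $t$ shows that $J_\mu\mathcal R_t\subset\mathcal R_t$. We say that a measurable set $E$ is \emph{active at time $t$} if
\[
\Psi(t)+(0,h)\in\mathcal R_t\quad\text{for all }h\in L^2(\M)\text{ vanishing outside }E.
\]
With $v=\partial_t\psi(t)$, the set $\{v\neq0\}$ is active at time $t$: use $\mu=1+(h/v)\one_{\{|h|<R|v|\}}$ and let $R\to\infty$. \medskip

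{\it Propagation of active sets:} Let $E$ be active at time $t$, and let $s>0$ be less than a quarter of the injectivity radius. Consider the pairs $(\phi,V)$, where $\phi$ is a smooth function with unit gradient on an open set, and $V$ is a small closed ball on which the flow $F^r$ of $\nabla\phi$ is defined for $|r|\leq s$. Let $E'$ be a countable union of sets $F^s(V\cap E)$ which has maximal measure among such unions. It contains each of these sets up to a null set.

If $x$ is a density point of $E$ and $\dist(x,y)=s$, then $y$ is a density point of $E'$. Indeed, prolong the geodesic from $y$ to $x$ by a length $2s$, and let $\phi$ be the distance to its end. Then $F^s$ is a diffeomorphism near $x$ which maps $x$ to $y$.

We claim that $E'$ is active at time $t+s$. As $\mathcal R_{t+s}$ is closed, it suffices to treat a function $h$ which vanishes outside a finite union $\bigcup_jF_j^s(V_j\cap E)$. Let $a_j(r)\geq0$, $|r|\leq s$, solve the transport equation \eqref{TRANS} for $\phi_j$, with $a_j(0)=\one_{V_j\cap E}$. Then $\bar a=\max_ja_j(s)$ is positive almost everywhere on $\{h\neq0\}$. Let $\eta\in(0,1)$, let $g_j$ be complex numbers with $|g_j|\leq\eta$, and set
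\[
k^\lambda(r)=\frac12\re\sum_jg_je^{i\lambda\phi_j}\big(a_j(r)+a_j(-r)\big),\qquad\Psi^\lambda=\Phi^0(s)\big(\Psi(t)+(0,k^\lambda(0))\big).
\]
Then $\Psi^\lambda\in\mathcal R_{t+s}$ and $\|\Psi^\lambda-\Psi(t+s)\|_\X\leq C\eta$, with $C$ independent of $\lambda$ and $\eta$. Moreover, as $\lambda\to\infty$ with $\lambda s\in2\pi\mathbf N$, the velocity of $\Psi^\lambda$ is
\begin{equation}\label{VEL}
v^\lambda+o(1)\ \text{ in }L^2,\qquad\text{where }v^\lambda=\partial_t\psi(t+s)+k^\lambda(s),
\end{equation}
uniformly in the $g_j$. For smooth initial amplitudes supported in $V_j$, this follows from \eqref{WKB} and Lemma~\ref{LEM_STAB}, applied to
\[
\psi(t+r)+\frac1{2\lambda}\im\sum_jg_je^{i\lambda\phi_j}\big(a_j(-r)e^{i\lambda r}-a_j(r)e^{-i\lambda r}\big),\qquad0\leq r\leq s.
\]
It extends to $L^2$ amplitudes by density, since the transport is an isometry of $L^2$ and $\Phi^0(s)$ is Lipschitz on bounded sets.

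Now let the $g_j$ be independent and uniformly distributed in the disc of radius $\eta$. Where $\bar a(x)>0$, the law of $v^\lambda(x)$ has a density bounded by $C/(\eta\bar a(x))$. Hence
\[
\E\big\|h\one_{\{|h|\geq R|v^\lambda|\}}\big\|_{L^2}^2\leq\int_{\{h\neq0\}}h^2\min\Big(1,\frac{C|h|}{R\eta\bar a}\Big)dx .
\]
By dominated convergence, this is less than $\eta^2$ for some $R$ independent of $\lambda$. For each $\lambda$, choose a sample for which the norm on the left is at most $\eta$, and let $\mu=1+(h/v^\lambda)\one_{\{|h|<R|v^\lambda|\}}$. By \eqref{VEL} and $|\mu-1|\leq R$, the state $J_\mu\Psi^\lambda\in\mathcal R_{t+s}$ is within $C\eta+R\,o(1)$ of $\Psi(t+s)+(0,h)$. Letting $\lambda\to\infty$ and then $\eta\to0$ proves the claim. \medskip

{\it The whole manifold is active at every time $T'>\rho(\Psi_0)$:} Choose $\eta>0$ with $\rho(\Psi_0)+3\eta<T'$. Cover $\Sigma(\Psi_0)$ by finitely many open balls of radius $\eta$ centered on it. By definition of $\Sigma$, each ball supports a test function $\chi$ such that the $C^1$ function $t\mapsto\int\chi\,\partial_t\psi(t)$ and its derivative do not both vanish at $t=0$. This function is nonzero for all small $t>0$. So, for some $t\in(0,\eta)$, the active set $E=\{\partial_t\psi(t)\neq0\}$ has positive measure in each ball. Every $y\in\M$ is then within distance $T'-t$ of a density point $x$ of $E$.

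Let $s=(T'-t)/n$ with $n\geq2$ large. Two points $x,y$ with $\dist(x,y)\leq ks$, $k\geq2$, are joined by a chain of $k$ steps of length exactly $s$. For $k=2$, this holds because the sphere of center $x$ and radius $s$ is connected, and $\dist(\cdot,y)$ takes on it the values $|s-\dist(x,y)|\leq s$ and $s+\dist(x,y)\geq s$. For $k\geq3$, make one step along a minimizing geodesic towards $y$, prolonged if necessary, and use induction. After $n$ applications of the previous step, we thus obtain a set which is active at time $T'$ and has every point of $\M$ as a density point. It has full measure. \medskip

{\it Conclusion:} Let $g$ be smooth and nonzero almost everywhere, and let $\mu\in L^\infty$. For small $\varepsilon>0$, the state $\Psi(T-\varepsilon)+(0,g/\varepsilon)$ belongs to $\mathcal R_{T-\varepsilon}$. On $[T-\varepsilon,T]$, the function $\psi(t)+(t-T+\varepsilon)g/\varepsilon$ is bounded in $L^q$, and solves the uncontrolled equation with a source of size $O(\varepsilon)$ in $L^1_tL^2$. By Lemma~\ref{LEM_STAB}, $\mathcal R_T$ contains a state $\Psi(T)+(g,g/\varepsilon)+O(\varepsilon)$. Applying $J_{\varepsilon\mu}$ and letting $\varepsilon\to0$, we get $(\psi(T)+g,\mu g)\in\mathcal R_T$. These states are dense in $\X$, since any smooth function becomes nonzero almost everywhere after adding a suitable, arbitrarily small constant.
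\end{proof}

\subsection{Proof of the exact controllability result}
We now prove Theorem~\ref{THM}. \medskip

{\it Reduction to one target:} Since $f$ is odd, if $\psi(t)$ is a solution with control $u(t)$, then $-\psi(-t)$ is a solution with control $-u(-t)$. On states, this symmetry is $(\psi,v)\mapsto(-\psi,v)$. It preserves $\rho$ and fixes $\Psi_*(0)=(0,1)$. Enlarging $\mathcal S$, we assume that it is a countable union of compact sets, invariant under the symmetry. Let
\[
\mathcal P=\{(\Psi,T)\in\mathcal S\times\R\;|\;T>\rho(\Psi)\}.
\]
Given $B_*\in C^0(\M)$ and $\varepsilon>0$, we shall find a continuous $B$ with $\|B-B_*\|_{L^\infty}\leq\varepsilon$ such that, for all $(\Psi,T)\in\mathcal P$,
\begin{equation}\label{GOAL}
\Phi_B^u([-T,0])\Psi=(0,1)\quad\text{for some }u\in L^1([-T,0])\cap C^\infty([-T,0)).
\end{equation}
This implies the theorem. Indeed, write $T=T_0+T_1$ with $T_i>\rho(\Psi_i)$. Steer $\Psi_0$ to $(0,1)$ in time $T_0$, and then $(0,1)$ to $\Psi_1$ in time $T_1$ by symmetry. \medskip

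{\it The parameters:} With $\gamma$ and $\delta_*$ from Proposition~\ref{PRO_LOC}, set
\[
\delta_n=2^{-n},\qquad\tau_n=\delta_n^\gamma,\qquad\beta_n=\tau_n^{1/6},\qquad t_n=-\sum_{k\geq n}\tau_k .
\]
Fix $n_0$ such that $\delta_{n_0}\leq\delta_*$, $\tau_{n_0}\leq1/20$, $t_{n_0}\geq-t_*$ and $4\sum_{n\geq n_0}\beta_n\leq\varepsilon$. Let $\mathcal U_n$ be the open ball of $\X$ with center $\Psi_*(t_n)$ and radius $\delta_n$. Let $\mathcal B$ be the closed ball of $L^\infty(\M)$ with center $B_*$ and radius $\varepsilon$, with the weak$*$ topology.

The function $\rho$ is upper semicontinuous. Indeed, $\Sigma(\Psi)$ is covered by finitely many small open balls which meet it, and each of them meets $\Sigma(\Psi')$ when $\Psi'$ is close to $\Psi$. Hence $\mathcal P$ is open in $\mathcal S\times\R$, and so it is a countable union of compact sets. On each of these sets, $T+t_n>\rho(\Psi)$ for large $n$. We can therefore write $\mathcal P=\bigcup_{n>n_0}\mathcal P_n$, where $\mathcal P_n$ is compact, possibly empty, and $T+t_n>\rho(\Psi)$ on $\mathcal P_n$. \medskip

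{\it The induction:} We construct continuous functions $B_n\in\mathcal B$, closed neighborhoods $\mathcal N_n$ of $B_n$ in $\mathcal B$, and compact sets $\K_n\subset\mathcal U_n$. They will satisfy $\|B_{n+1}-B_n\|_{L^\infty}\leq4\beta_n$, $\mathcal N_{n+1}\subset\mathcal N_n$ and, \emph{for every profile in} $\mathcal N_{n+1}$:
\begin{enumerate}[(A)]
\item each $\Psi\in\K_n$ is steered into $\K_{n+1}$ on $[t_n,t_{n+1}]$ by a control of $L^1$ norm at most $C\tau_n^{1/6}$, where $C$ depends only on $d$;
\item for each $(\Psi,T)\in\mathcal P_{n+1}$, the state $\Psi$ is steered into $\K_{n+1}$ on $[-T,t_{n+1}]$.
\end{enumerate}
All these controls will be smooth and supported in the interior of their intervals. We start from $B_{n_0}=B_*$, $\mathcal N_{n_0}=\mathcal B$ and $\K_{n_0}=\emptyset$.

Assume that $B_n$, $\mathcal N_n$ and $\K_n$ are given. By Proposition~\ref{PRO_LOC}, each point of $\K_n$ is sent into $\mathcal U_{n+1}$ by a program on $[t_n,t_{n+1}]$ with at most $2^{d+3}$ multipliers, all within $\tau_n$ of $1$. By continuity, the same program works on a compact neighborhood of that point in $\K_n$.

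By Proposition~\ref{PRO_GLOB}, for each $(\Psi,T)\in\mathcal P_{n+1}$ a program on $[-T,t_{n+1}]$ sends $\Psi$ into $\mathcal U_{n+1}$. Choose $a\in(-T,t_{n+1})$ before its first impulse. When $(\Psi',T')$ ranges over a small compact neighborhood of $(\Psi,T)$ in $\mathcal P_{n+1}$, we have $a>-T'$, and the states $\Phi^0(a+T')\Psi'$ form a compact set. The program, restricted to $[a,t_{n+1}]$, sends this set into $\mathcal U_{n+1}$.

Extract finite subcovers of $\K_n$ and $\mathcal P_{n+1}$. We get finitely many compact sets $\mathcal C_p$ and programs $\pi_p$ on intervals $I_p$, with $\Phi^{\pi_p}\mathcal C_p\subset\mathcal U_{n+1}$. Let $\mathcal O$ be a weak$*$ open set with $B_n\in\mathcal O\cap\mathcal B\subset\mathcal N_n$. Apply Proposition~\ref{PRO_SIM} to $B_n$, $\mathcal O$ and $\bigcup_p\mathcal C_p$, with $\beta=\beta_n$ and $\eta$ small. It provides a continuous $B_{n+1}\in\mathcal O$ within $4\beta_n$ of $B_n$, hence in $\mathcal B$, and controls $u_p$ such that
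\[
\Phi^{u_p}_{B_{n+1}}(I_p)\,\mathcal C_p\subset\mathcal U_{n+1}.
\]
By Lemma~\ref{LEM_WEAK} and compactness, these inclusions persist for all profiles in some closed neighborhood $\mathcal N_{n+1}\subset\mathcal N_n$ of $B_{n+1}$ in $\mathcal B$. By the same lemma,
\[
\K_{n+1}=\bigcup_p\big\{\Phi_B^{u_p}(I_p)\Psi\;|\;B\in\mathcal N_{n+1},\ \Psi\in\mathcal C_p\big\}
\]
is a compact subset of $\mathcal U_{n+1}$. Property (B) holds with the controls $u_p$ extended by zero. Property (A) holds because \eqref{COST} bounds the cost by $C2^{d+3}\tau_n^{1/3}/\beta_n$. \medskip

{\it The limit:} The sequence $(B_n)$ converges uniformly to a continuous function $B$, which belongs to every $\mathcal N_n$. Let $(\Psi,T)\in\mathcal P$, say $(\Psi,T)\in\mathcal P_k$. For this profile $B$, use (B) to reach $\K_k$ at time $t_k$, and then (A) on each interval $[t_n,t_{n+1}]$ with $n\geq k$. The resulting control is smooth on $[-T,0)$, and it is integrable because $\sum\tau_n^{1/6}<\infty$. The corresponding solution is therefore continuous on $[-T,0]$ with values in $\X$. At time $t_n$, $n\geq k$, it is within $\delta_n$ of $\Psi_*(t_n)$. So it equals $\Psi_*(0)=(0,1)$ at time $0$. This is \eqref{GOAL}. \hfill$\square$

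\section{Applications}\label{SEC_APP}

We combine Theorem~\ref{THM} with the obstruction of Chambrion and Thomann \cite[Theorems 1.2 and 3.1]{CT}, which we use in the following form. Assume that $f$ is odd and globally Lipschitz, or that $d=3$ and $f(y)=my+y^3$ with $m\geq0$. Then, for all $B\in L^\infty(\M)$ and $\Psi_0\in\X$,
\begin{equation}\label{OBS}
\mathcal A_B(\Psi_0)\text{ is contained in a countable union of compact subsets of }\X.
\end{equation}

\subsection{The Sine-Gordon equation}
Let $\M$ be as in Assumption~\ref{ASS}, of any dimension $d\geq2$, and consider
\[
\partial_t^2\psi-\Delta\psi+\sin\psi=u(t)B(x)\partial_t\psi .
\]
Let $\Psi_0$ be non-stationary and let $\mathcal S$ be a set of non-stationary states. Then $\mathcal S\subset\mathcal A_B(\Psi_0)$ for some $B\in L^\infty(\M)$ if and only if $\mathcal S$ is contained in a countable union of compact sets. This follows from \eqref{OBS} and from Theorem~\ref{THM} applied to $\mathcal S\cup\{\Psi_0\}$. The same statement holds for the linear wave and Klein-Gordon equations.

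\subsection{The cubic wave equation in dimension 3}
We return to the main example of \cite{CT},
\begin{equation}\label{KG}
\partial_t^2\psi-\Delta\psi+m\psi+\psi^3=u(t)B(x)\partial_t\psi,\qquad m\geq0 .
\end{equation}
We say that \eqref{KG} is \emph{exactly controllable in} a subspace $\mathcal Y\subset\X$ if $\Psi_1\in\mathcal A_B(\Psi_0)$ for all nonzero $\Psi_0,\Psi_1\in\mathcal Y$.

\begin{thm}\label{THM_KG}
Let $\M$ be a smooth, compact, connected Riemannian manifold of dimension $3$ without boundary.
\begin{enumerate}[$(i)$]
\item Let $\Psi_0\in\X\setminus\{0\}$ and $\mathcal S\subset\X\setminus\{0\}$. There exists $B\in L^\infty(\M)$ with $\mathcal S\subset\mathcal A_B(\Psi_0)$ if and only if $\mathcal S$ is contained in a countable union of compact subsets of $\X$.
\item Let $\mathcal Y$ be a Banach space continuously embedded in $\X$. There exists $B\in L^\infty(\M)$ such that \eqref{KG} is exactly controllable in $\mathcal Y$ if and only if the embedding is compact.
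\item For a dense set of $B\in C^0(\M)$, any two nonzero states of $\bigcup_{s>0}H^{1+s}(\M)\times H^s(\M)$ are joined by a control in $L^1([0,T])$, for every $T>2\diam\M$. If both velocities have support equal to $\M$, this holds for every $T>0$.
\end{enumerate}
\end{thm}

\begin{proof}
A stationary state $(\psi,0)$ satisfies $\int(|\nabla\psi|^2+m\psi^2+\psi^4)=0$, so it is zero. Thus $\rho\leq\diam\M$ on $\X\setminus\{0\}$. Statement $(i)$ now follows from \eqref{OBS} and Theorem~\ref{THM}.

A compactly embedded Banach space is a countable union of relatively compact subsets of $\X$. So is the union of the spaces $H^{1+1/k}\times H^{1/k}$, $k\geq1$. Theorem~\ref{THM} then gives $(iii)$ and the sufficiency in $(ii)$.

Conversely, assume exact controllability in $\mathcal Y$. By \eqref{OBS}, $\mathcal Y$ is covered by countably many compact subsets of $\X$. Their traces on $\mathcal Y$ are closed in $\mathcal Y$, so by the Baire theorem one of them contains a ball of $\mathcal Y$. Hence the embedding is compact.
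\end{proof}

\begin{rem}
The profiles in $(iii)$ cannot be H\"older continuous. Indeed, a H\"older function is a multiplier of $H^s$ for small $s>0$, and $\|\psi^3\|_{H^s}\leq C\|\psi\|_{H^1}^2\|\psi\|_{H^{1+s}}$. The flow then preserves $H^{1+s}\times H^s$, so less regular states are not reached from smooth ones.
\end{rem}

\appendix

\section{Geometric optics}\label{APP}

We collect the classical facts on oscillating solutions which are used above, see \cite{Lax}.

\subsection{Definition}
Let $\phi$ be a smooth function on an open set $O\subset\M$ with $|\nabla\phi|=1$. An example is the distance to a point, on the set where it is positive and less than the injectivity radius. A \emph{beam} on a compact interval $I$ is a pair $(\phi,a)$, where the amplitude $a$ is real, smooth, compactly supported in $I\times O$, and solves
\begin{equation}\label{TRANS}
\partial_ta+\nabla\phi\cdot\nabla a+\tfrac12(\Delta\phi)\,a=0 .
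\end{equation}
This equation is solved along the flow $F^t$ of $\nabla\phi$, for smooth or $L^2$ data with compact support, as long as the support remains in $O$. It preserves the sign, and implies $\partial_t(a^2)+\operatorname{div}(a^2\nabla\phi)=0$. In other words,
\begin{equation}\label{PUSH}
a(t)^2dx=(F^{t-t'})_*\big(a(t')^2dx\big).
\end{equation}

\subsection{Approximate solutions}
For a beam, a direct computation gives
\begin{equation}\label{WKB}
(\partial_t^2+\Lambda^2)\big(\lambda^{-1}a\,e^{i\lambda(\phi-t)}\big)=\lambda^{-1}e^{i\lambda(\phi-t)}(\partial_t^2+\Lambda^2)a=O(1/\lambda),
\end{equation}
uniformly on $I\times\M$. Indeed, the terms of order $\lambda$ cancel because $|\nabla\phi|=1$, and those of order one cancel by \eqref{TRANS}. The same bound holds after changing $t$ into $-t$. For standing waves only the first cancellation takes place, so that
\begin{equation}\label{STAND}
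(\partial_t^2+\Lambda^2)\big(\lambda^{-1}a\,e^{i\lambda\phi}\cos(\lambda t)\big)=O(1),\qquad(\partial_t^2+\Lambda^2)\big(\lambda^{-1}a\,e^{i\lambda\phi}\sin(\lambda t)\big)=O(1).
\end{equation}

\end{document}
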